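\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\caff}{\overline{\operatorname{aff}}\,}

\title{\textsf{Opial's Lemma without Opial's Property}}
\author{Claude}
\date{Autonomous unpublished manuscript}

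\begin{document}
\maketitle

\begin{abstract}
Outside Hilbert space, Opial's Lemma is usually derived from Opial's property,
which $L^p[0,1]$ lacks when $p\neq2$. We show that, for convex target sets, the
lemma holds in every Banach space in which a power of the norm is a polynomial.
This follows from an extension of the theorem of Arakcheev and Bauschke on the
location of weak cluster points. We also prove a converse: the lemma holds for
all convex subsets of $L^p([0,1];E)$ if and only if $\|\cdot\|_E^p$ is a
polynomial. For $L^p[0,1]$, this means that $p$ is an even integer. For the
other exponents $p>2$, we determine the finite-dimensional convex sets for which
the lemma survives. Finally, the weak convergence theorem for
Krasnoselskii--Mann iterates of quasi-nonexpansive mappings holds in $L^p[0,1]$
exactly when $p$ is even; the counterexamples have Lipschitz constants
arbitrarily close to $1$.
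\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 47H09, 47J26, 46B20; Secondary 46E30, 46E40.}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\text{$X$ is a nonzero real Banach space, $1<p<\infty$, and $F:=\|\cdot\|^p$.}
\end{equation}
Following Arakcheev and Bauschke \cite{AB}, we call a sequence $(x_n)$ in $X$
\emph{Opial with respect to} a nonempty set $C\subseteq X$ if $(\|x_n-c\|)$
converges for each $c\in C$. The basic examples are the \emph{Fej\'er monotone}
sequences, for which these distances are nonincreasing. We write $\WW$ for the
set of weak cluster points of $(x_n)$, meaning weak limits of subsequences.
Our point of departure is the following result.

\begin{fact}[{\cite[Theorem~2.2, Corollary~2.3, Proposition~2.8]{AB}}]
\label{f:AB}
Suppose that $X$ is a Hilbert space and $(x_n)$ is Opial with respect to $C$.
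Then $\WW-\WW\subseteq(C-C)^\perp$, and $(x_n)$ is Opial with respect to the
closed affine hull $\caff C$. In particular, if $\WW\subseteq C$, then $(x_n)$
converges weakly.
\end{fact}

The last assertion is Opial's Lemma; see \cite{AB} for its history and
\cite{AB2} for subsequent work in Hilbert space. To discuss it in other spaces,
we fix some terminology.

\begin{definition}
\emph{Opial's Lemma holds for} a nonempty set $C\subseteq X$ if every sequence
that is Opial with respect to $C$, has relatively weakly compact range, and
satisfies $\WW\subseteq C$, is weakly convergent.
\end{definition}

Opial sequences are bounded, so the compactness requirement is automatic when
$X$ is reflexive. The Banach space versions of the lemma known to us, such as
those of B\"erd\"ellima and Steidl \cite[Lemma~5.3]{BS} and, in 2026, of Wihler
\cite[Proposition~3.3]{Wihler}, assume \emph{Opial's property}:
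\[
y_n\weakly y\neq z\quad\Rightarrow\quad
\varliminf_n\|y_n-y\|<\varliminf_n\|y_n-z\|.
\]
Opial \cite{Opial} showed that $L^p:=L^p[0,1]$ has this property only for $p=2$.
For iterates of a nonexpansive mapping, Reich \cite{Reich} was able to replace
it by uniform convexity and Fr\'echet smoothness. His argument, however, uses
the nonexpansiveness of the mapping and not just the distances to its fixed
points.

For arbitrary sets $C$, Opial's property cannot be weakened
(Proposition~\ref{p:all}). But solution sets are usually convex.
\emph{We show that convexity of $C$ carries Fact~\ref{f:AB} to spaces without
Opial's property, and we identify all Bochner spaces
$L^p(E):=L^p([0,1];E)$ in which this happens.}

The answer involves a class studied by Reznick \cite{Reznick}: one writes
$X\in\PP_p$ if $t\mapsto\|x+td\|^p$ is a polynomial on $\RR$ for all $x,d\in X$.
This forces $p$ to be an even integer. The class $\PP_2$ consists of the Hilbert
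spaces, and all spaces in $\PP_p$ are uniformly convex \cite{Reznick}. For even
$p$, the class contains every $L^p(\mu)$, the Sobolev spaces $W^{k,p}$ with norm
$(\sum_\alpha\|\partial^\alpha u\|_p^p)^{1/p}$, and the Schatten class $S_p$.

\begin{theorem}[main result]
\label{t:main}
Consider the following statements, in which $C$ ranges over the nonempty convex
subsets of $X$.
\begin{enumerate}
\item $X\in\PP_p$.
\item Every sequence that is Opial with respect to $C$ is Opial with respect to
$\caff C$.
\item Every sequence that is Opial with respect to $C$ has at most one weak
cluster point in $\caff C$.
\item Opial's Lemma holds for every $C$.
\item If $(x_n)$ is Fej\'er monotone with respect to a segment $[w_1,w_2]$, with
$x_{2n}\weakly w_1$ and $x_{2n+1}\weakly w_2$, then $w_1=w_2$.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)--(v)}. If $X=L^p(E)$ for a Banach space
$E$, then each of the five statements is equivalent to $E\in\PP_p$.
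\end{theorem}

Thus Opial's Lemma for convex sets is true in $L^4$ and false in $L^3$, and it
is true in $L^2(E)$ exactly when $E$ is a Hilbert space. The table collects what
we obtain for $X=L^p$. Its middle column lists \emph{all} exponents for which
Opial's Lemma holds for every set in the given class.

\begin{center}\small
\begin{tabular}{@{}p{0.42\textwidth}ll@{}}
\toprule
Class of sets & Exponents & Reference\\
\midrule
arbitrary sets & $p=2$ & Proposition~\ref{p:all}, \cite{Opial}\\
convex sets & $p=2,4,6,\ldots$ & Theorem~\ref{t:main}\\
convex sets containing a ray whose direction is nonzero almost everywhere
& $p\geq2$ & Theorem~\ref{t:ray}, Example~\ref{ex:strip}\\
cones, affine subspaces, sets with interior & $p>1$ & Proposition~\ref{p:cone}\\
\bottomrule
\end{tabular}
\end{center}

Even exponents are also exceptional in the equimeasurability theorem of Plotkin
and Rudin (see \cite{Rudin}), and in the related problem of recovering a measure
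from its potential $\int\|x-\cdot\|^p\dd\mu(x)$ (see \cite{Kold}). There,
uniqueness \emph{fails} for even $p$. Here the roles are reversed, because we
know the potential only on a segment and need to recover only the mean.

Section~\ref{s:poly} extends Fact~\ref{f:AB} to $\PP_p$, and
Section~\ref{s:conv} proves the converse. Section~\ref{s:sets} examines
individual subsets of $L^p$, and Section~\ref{s:KM} treats the
Krasnoselskii--Mann iteration. We identify vectors and scalars with constant
functions, and regard $[0,1]$ as a probability space with expectation $\EE$.

\section{Opial sequences and polynomial norms}
\label{s:poly}

We first explain why some assumption on $C$ is needed. The ``if'' part of the
next result is the standard argument.

\begin{proposition}[arbitrary sets]
\label{p:all}
Opial's Lemma holds for all nonempty subsets of $X$ if and only if $X$ has
Opial's property.
\end{proposition}
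\begin{proof}
``$\Leftarrow$'': If $w_1\neq w_2$ were weak cluster points in $C$, each of the
two numbers $\lim_n\|x_n-w_i\|$ would be smaller than the other.

``$\Rightarrow$'': Suppose that $y_n\weakly0$, $z\neq0$, and
$\varliminf\|y_n-z\|\leq\varliminf\|y_n\|$. Passing to a subsequence, we may
assume that $\ell(t):=\lim_n\|y_n-tz\|$ exists for all $t\in\RR$ and that
$\ell(1)\leq\ell(0)$. Since $\ell$ is continuous and coercive, $\ell(t)=\ell(0)$
for some $t\geq1$. Interlacing $(y_n)$ and $(tz-y_n)$ gives a sequence that is
Opial with respect to $\{0,tz\}=\WW$.
\end{proof}

If $X\in\PP_p$, then $F$ is convex, continuous, and differentiable along lines.
Hence it has a G\^ateaux derivative $F'(d)\in X^*$ at each $d$, and
$F'(d)d=p\|d\|^p$.

\begin{theorem}[location of weak cluster points]
\label{t:loc}
Let $X\in\PP_p$, and let $(x_n)$ be Opial with respect to an arbitrary set $C$.
Suppose that a line $c+\RR d$ contains at least $p$ points of $C$. Then $(x_n)$
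is Opial with respect to this line, and
\[
(\forall w_1,w_2\in\WW)\qquad F'(d)(w_1-w_2)=0.
\]
\end{theorem}
\begin{proof}
For $t\neq0$ we have $F(c+td-x_n)=t^pF(d+t^{-1}(c-x_n))$. Therefore
\[
q_n(t):=F(c+td-x_n)-t^pF(d)
\]
is a polynomial of degree at most $p-1$, and its coefficient of $t^{p-1}$ is
$F'(d)(c-x_n)$. The sequence $(q_n)$ converges at $p$ distinct points. By
Lagrange interpolation, all its coefficients converge. Thus $(q_n(t))$ converges
for every $t$, and so does $(F'(d)x_n)$.
\end{proof}

For $p=2$, the theorem applies to the line through any two points of $C$, and it
becomes the inclusion $\WW-\WW\subseteq(C-C)^\perp$. The number $p$ of points is
optimal; see Example~\ref{ex:points}.

\begin{corollary}[Opial's Lemma for convex sets]
\label{c:convex}
Let $X\in\PP_p$, and let $(x_n)$ be Opial with respect to a convex set $C$.
Then $(x_n)$ is Opial with respect to $\caff C$, and
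\begin{equation}
\label{e:perp}
\big(\forall d\in\overline{\operatorname{span}}\,(C-C)\big)\qquad
\WW-\WW\subseteq\ker F'(d).
\end{equation}
At most one point of $\WW$ lies in $\caff C$. If $\WW\subseteq\caff C$, then
$(x_n)$ converges weakly.
\end{corollary}
\begin{proof}
We may assume that $C$ is not a singleton. By convexity, each point of
$\operatorname{aff}C$ lies on a line that meets $C$ in infinitely many points.
So $(x_n)$ is Opial with respect to $\operatorname{aff}C$ by
Theorem~\ref{t:loc}. This passes to the closure because the functions
$\|x_n-\cdot\|$ are $1$-Lipschitz. Applying Theorem~\ref{t:loc} to $\caff C$
gives \eqref{e:perp}. If $w_1,w_2\in\WW\cap\caff C$, then the choice
$d=w_1-w_2$ yields $p\|d\|^p=0$. The last claim follows from reflexivity.
\end{proof}

\section{Opial sequences and nonpolynomial norms}
\label{s:conv}

Our counterexamples rely on a standard observation. Let $(\mathcal F_n)$ be an
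increasing sequence of $\sigma$-algebras of measurable subsets of $[0,1]$,
generating $\mathcal F_\infty$. If $(y_n)$ is bounded in
$L^p(\mathcal F_\infty)$, then
\begin{equation}
\label{e:mart}
(\forall n)\;\;\EE[y_n\mid\mathcal F_n]=0\qquad\Rightarrow\qquad y_n\weakly0.
\end{equation}
Indeed, for $g\in L^{p/(p-1)}$, martingale convergence gives
$\EE[gy_n]=\EE[(\EE[g\mid\mathcal F_\infty]-\EE[g\mid\mathcal F_n])y_n]\to0$.

Fix a Banach space $E$ and vectors $d,y\in E$ with $d\neq0$. Call a complex
Borel measure $\sigma$ on $\RR^2$ \emph{admissible} if
$\int(1+|s|+|r|)^p\dd|\sigma|(s,r)<\infty$. Its \emph{mass} is $\sigma(\RR^2)$,
its \emph{mean} is $\int(s,r)\dd\sigma$, and its \emph{potential} is
\[
U\sigma(t):=\int\|(t-s)d-ry\|_E^p\dd\sigma(s,r)\qquad(t\in\RR).
\]

\begin{lemma}[from measures to sequences]
\label{l:seq}
Let $\sigma$ be real and admissible, with mass $0$, mean $(1,0)$, and total
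variation at most $1$. Then there is a sequence $(x_n)$ in $L^p(E)$ such that
$x_{2n}\weakly0$, $x_{2n+1}\weakly d$, and
\[
(\forall m,n)(\forall t\in\RR)\qquad
\|x_{2m+1}-td\|^p-\|x_{2n}-td\|^p=U\sigma(t).
\]
\end{lemma}
\begin{proof}
The negative part $\sigma^-$ has mass at most $1/2$. Choose $z\in\RR^2$ so that
the probability measure $\nu_0:=\sigma^-+(1-\sigma^-(\RR^2))\delta_z$ has mean
$(0,0)$. Then $\nu_1:=\nu_0+\sigma$ is a probability measure with mean $(1,0)$.
Take independent random vectors $(s_n,r_n)$ on $[0,1]$, with law $\nu_0$ for
even $n$ and $\nu_1$ for odd $n$, and set $x_n:=s_nd+r_ny$. The identity is
immediate. The weak limits follow from \eqref{e:mart}, because
$(s,r)\mapsto sd+ry$ is a bounded linear map from $L^p\times L^p$ to $L^p(E)$.
\end{proof}

The key step is that, once the norm fails to be polynomial on a single line,
potentials can be modified locally at will without changing mass or mean.

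\begin{lemma}[prescribing the potential]
\label{l:wave}
Suppose that $\psi(t):=\|td-y\|_E^p$ is not a polynomial. Then every real
$f\in C_c^\infty(\RR)$ is the potential of a real admissible measure with mass
$0$ and mean $(0,0)$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the space of potentials of complex admissible measures with
mass $0$ and mean $(0,0)$. Since $U$ commutes with taking real parts, it suffices
to show that $f\in\mathcal V$.

\emph{Step 1: Superposition.}
Let $u=U\sigma\in\mathcal V$, with $\sigma$ as just described. Let $\pi$ be a
complex Radon measure on $(0,\infty)\times\RR$, possibly of infinite total
variation, such that
\begin{equation}
\label{e:pi}
\int a^{-p}(1+a+|b|)^p\dd|\pi|(a,b)<\infty.
\end{equation}
The image of $(a^{-p}\pi)\otimes\sigma$ under $(a,b,s,r)\mapsto(as+b,ar)$ is
admissible, because
$1+|as+b|+|ar|\leq(1+a+|b|)(1+|s|+|r|)$. By Fubini's theorem its mass and mean
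vanish, and its potential is $t\mapsto\int u((t-b)/a)\dd\pi(a,b)$. This function
therefore belongs to $\mathcal V$.

\emph{Step 2: $\mathcal V$ contains a real Schwartz function $\kappa\neq0$ with
$\widehat\kappa\in C_c^\infty(\RR\smallsetminus\{0\})$.}
Since $\psi$ is real, tempered, and not a polynomial, the support of
$\widehat\psi$ is symmetric and not contained in $\{0\}$. Hence there is a
Schwartz function $\phi$ with $\widehat\phi\in C_c^\infty(0,\infty)$ such that
$u:=\psi*\phi$ satisfies $u(0)=1$. We have $\int\phi=\int s\phi(s)\dd s=0$, so
$u=U(\phi(s)\dd s\otimes\delta_1)\in\mathcal V$. Moreover,
$u(t)=\langle\Theta_\eta,\mathrm e^{it\eta}\rangle$ for a distribution $\Theta$
with compact support in $(0,\infty)$, acting in the variable $\eta$. Take
$\beta\in C_c^\infty(1,2)$ with $\int\beta=1$, and set
\[
k(t):=\int u(\alpha t)\beta(\alpha)\dd\alpha
=\int\mathrm e^{it\xi}\big\langle\Theta_\eta,\eta^{-1}\beta(\xi/\eta)\big\rangle
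\dd\xi .
\]
Then $k(0)=1$, and $k\in\mathcal V$ by Step~1. The bracket is a smooth function
of $\xi$ with compact support in $(0,\infty)$. So $\kappa:=\operatorname{Re}k$
has the required properties.

\emph{Step 3: Reconstruction.}
Put $W(a,b):=\int f(s)\kappa((s-b)/a)\dd s$. We use Calder\'on's reproducing
formula
\begin{equation}
\label{e:cald}
f(t)=\frac1{c_\kappa}\int_0^\infty\!\!\int_\RR
\kappa\Big(\frac{t-b}a\Big)W(a,b)\dd b\,\frac{\mathrm da}{a^3},
\qquad c_\kappa:=\int_0^\infty|\widehat\kappa(a)|^2\frac{\mathrm da}a>0.
\end{equation}
It holds for every $t$ by Fourier inversion: the inner integral has Fourier
transform $a^2|\widehat\kappa(a\xi)|^2\widehat f(\xi)$, the function
$|\widehat\kappa|$ is even, and $\widehat f$ is integrable.

By Step~1, it remains to check \eqref{e:pi} for
$\mathrm d\pi=a^{-3}W\dd b\dd a$. Since $f$ has compact support, the
substitution $b=s-av$ gives a constant $K$ with
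\[
I(a):=\int|W(a,b)|(1+a+|b|)^p\dd b\leq Ka(1+a)^p.
\]
Hence $a^{-p-3}I(a)=O(a^{-2})$ for $a\geq1$. Next, fix an integer $M\geq p+2$.
As $\widehat\kappa$ vanishes near $0$, we have $\kappa=\kappa_M^{(M)}$ for a
Schwartz function $\kappa_M$. Integration by parts gives
$W(a,b)=(-a)^M\int f^{(M)}(s)\kappa_M((s-b)/a)\dd s$. The same estimate now
yields $I(a)=O(a^{M+1})$ for $a\leq1$. Thus
$\int_0^\infty a^{-p-3}I(a)\dd a<\infty$, which is \eqref{e:pi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Corollary~\ref{c:convex} shows that (i) implies (ii)--(v). Now let $X=L^p(E)$.
If $E\in\PP_p$, then integrating the Lagrange interpolation formula for the
polynomials $t\mapsto\|x(\omega)+tz(\omega)\|_E^p$, which have degree at most
$p$, shows that $X\in\PP_p$.

Suppose that $E\notin\PP_p$, and choose $d\neq0$ and $y$ as in
Lemma~\ref{l:wave}. Take a real $\phi_0\in C_c^\infty(\RR)$ with $\int\phi_0=0$
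and $\int s\phi_0(s)\dd s=1$. The measure $\phi_0(s)\dd s\otimes\delta_0$ has
mass $0$, mean $(1,0)$, and the smooth potential $\|d\|^p\,|\cdot|^p*\phi_0$.
Adding a measure supplied by Lemma~\ref{l:wave}, we obtain a real admissible
$\sigma$ with mass $0$ and mean $(1,0)$ whose potential vanishes on $[-1,1]$,
but not identically.

Replace $\sigma$ by $\Lambda^{-1}$ times its image under $z\mapsto\Lambda z$,
where $\Lambda\geq1$. This preserves mass and mean, divides the total variation
by $\Lambda$, and changes the potential to $\Lambda^{p-1}U\sigma(t/\Lambda)$.
For large $\Lambda$, Lemma~\ref{l:seq} applies. The resulting sequence has
constant distance from each point of $[0,d]$, satisfies $x_{2n}\weakly0$ and
$x_{2n+1}\weakly d$, and is not Opial with respect to $\RR d$. So (ii)--(v) all
fail, and hence so does (i).
\end{proof}

\begin{example}[mixed norms]
Let $1<q<\infty$. Opial's Lemma holds for all convex subsets of $L^p(L^q)$ if
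and only if $q$ is an even integer and $p/q$ is an integer.
\end{example}
\begin{proof}
These conditions clearly give $L^q\in\PP_p$. Conversely, if $L^q\in\PP_p$, then
two disjointly supported unit vectors show that $(1+|t|^q)^{p/q}$ is a
polynomial. Its binomial expansion at $0$ forces both conditions.
\end{proof}

\begin{example}[$p-1$ points do not suffice]
\label{ex:points}
Let $p\geq4$ be even, and let $C\subseteq L^p$ consist of $p-1$ distinct
constants $t_1=0,t_2=1,t_3,\ldots,t_{p-1}$. Then Opial's Lemma fails for $C$.
\end{example}
\begin{proof}
The identity $\int(t-s)^p\dd\sigma(s)=-p\prod_i(t-t_i)$ amounts to prescribing
the moments $m_0,\ldots,m_p$ of a measure $\sigma$ on $\RR$, with $m_0=0$ and
$m_1=1$. Choose finitely supported real measures $\sigma_k$ with
$\int s^j\dd\sigma_k=\delta_{jk}$ for $0\leq j\leq p$, and let
$\sigma_k^\Lambda$ be their images under $s\mapsto\Lambda s$. Then
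$\sigma:=\sum_{k=1}^pm_k\Lambda^{-k}\sigma_k^\Lambda$ has the prescribed
moments, and its total variation is at most $1$ for large $\Lambda$. Apply
Lemma~\ref{l:seq} to $\sigma\otimes\delta_0$, with $E=\RR$, $d=1$, and $y=0$.
\end{proof}

\section{Opial sequences and the shape of the Opial set}
\label{s:sets}

In this section $X=L^p$. Recall that $F'$ is strictly monotone, and H\"older
continuous of order $\min\{p-1,1\}$ on bounded sets. If $p>2$, then $F$ is of
class $C^2$, with $F''(e)(u,v)=p(p-1)\int|e|^{p-2}uv$. When $C$ is unbounded,
a Taylor expansion at infinity can take the place of interpolation.

\begin{proposition}[cones and sets with interior]
\label{p:cone}
Opial's Lemma holds for $C\subseteq L^p$ if $C=v+\RR_+(C-v)$ for some $v\in C$,
or if $\operatorname{int}C\neq\varnothing$.
\end{proposition}
\begin{proof}
Let $(x_n)$ be Opial with respect to $C$. In the first case, take $e\in C-v$.
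As $a\to\infty$,
\[
a^{1-p}\big(F(v+ae-x_n)-a^pF(e)\big)\to F'(e)(v-x_n)
\quad\text{uniformly in $n$.}
\]
A uniform limit of convergent sequences is convergent, so $(F'(e)x_n)$
converges. For $w_1,w_2\in\WW\cap C$ we get
$(F'(w_1-v)-F'(w_2-v))(w_1-w_2)=0$, whence $w_1=w_2$.

In the second case, let $c\in\operatorname{int}C$. Every $y\in L^p$ is a finite
sum of disjointly supported functions $y_i$ with $c+y_i\in C$, and
\[
F(c+y-x_n)-F(c-x_n)=\textstyle\sum_i\big(F(c+y_i-x_n)-F(c-x_n)\big).
\]
Thus $(x_n)$ is Opial with respect to $L^p$, to which the first case applies.
\end{proof}

For $p>2$, the second-order term yields an orthogonality relation from a single
ray. We write $1_AC:=\{1_Ac\mid c\in C\}$.

\begin{theorem}[weighted orthogonality]
\label{t:ray}
Let $p>2$, and let $(x_n)$ be Opial with respect to a convex set
$C\subseteq L^p$. Let $c_1,c_2\in C$ and $A:=\{c_1\neq c_2\}$. If
$\overline{1_AC}$ contains a ray $b+\RR_+e$, then
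\begin{equation}
\label{e:weighted}
(\forall w_1,w_2\in\WW)\qquad\int|e|^{p-2}(c_1-c_2)(w_1-w_2)=0.
\end{equation}
Consequently, Opial's Lemma holds for $C$ if $\overline{1_{\{c_1\neq c_2\}}C}$
contains a nondegenerate ray for all distinct $c_1,c_2\in C$. This is the case
when $C$ contains a ray whose direction is nonzero almost everywhere.
\end{theorem}
\begin{proof}
For $c\in L^p$, set
\[
\Delta_n(c):=F\big(\tfrac12(c+c_1)-x_n\big)-F\big(\tfrac12(c+c_2)-x_n\big).
\]
By convexity of $C$, the sequence $(\Delta_n(c))$ converges for $c\in C$. The
two integrands agree off $A$, so $\Delta_n(c)=\Delta_n(1_Ac)$. The $\Delta_n$
are Lipschitz on bounded sets, uniformly in $n$. Hence $(\Delta_n(c))$ converges
for every $c\in\overline{1_AC}$.

Put $d:=c_1-c_2$ and $y_n^i:=\frac12(b+c_i)-x_n$. As $a\to\infty$, we have
\[
F(ae+y_n^i)=a^pF(e)+a^{p-1}F'(e)y_n^i
+\tfrac12a^{p-2}F''(e)(y_n^i,y_n^i)+o(a^{p-2})
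\]
uniformly in $n$. Since $y_n^1-y_n^2=d/2$, subtraction gives
\[
a^{2-p}\big(\Delta_n(b+2ae)-\tfrac12a^{p-1}F'(e)d\big)
\to\tfrac14F''(e)\big(d,\,b+\tfrac12(c_1+c_2)-2x_n\big),
\]
again uniformly in $n$. So $(F''(e)(d,x_n))$ converges, which proves
\eqref{e:weighted}.

If $w_1\neq w_2$ lie in $\WW\cap C$, take $c_i=w_i$. The direction $e\neq0$ of a
ray in $\overline{1_AC}$ vanishes off $A$, so the integral in
\eqref{e:weighted} is positive, a contradiction.
\end{proof}

For the negative results we need a bounded and smooth version of the scalar
construction in Section~\ref{s:conv}.

\begin{lemma}[changing the mean but not the distances]
\label{l:Q}
Suppose that $p$ is not an even integer. Then there are a smooth function
$Q\colon[-1,1]\times[0,1]\to\RR$ and a function $h\colon[-1,1]\to[4^p,\infty)$
such that
\[
(\forall m,t\in[-1,1])\qquad
\int_0^1Q(m,u)\dd u=m\quad\text{and}\quad\int_0^1|Q(m,u)-t|^p\dd u=h(t).
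\]
\end{lemma}
\begin{proof}
In this proof, $U\mu:=|\cdot|^p*\mu$ for measures and functions on $\RR$.

\emph{Step 1: There is an even finite positive measure $\mu\neq0$ on $[-1,1]$
such that $U\mu$ is a polynomial on $(-1,1)$.}
If $p$ is an odd integer, take $\mu=\delta_{-1}+\delta_1$. Otherwise write
$p=2k+r$ with $k\geq1$ an integer and $0<|r|<1$, and take
$\mathrm d\mu=(1-s^2)^{-(r+1)/2}\dd s$. It is classical that $|\cdot|^r*\mu$ is
constant on $(-1,1)$ (see P\'olya and Szeg\H{o} \cite{PS}). To verify this,
substitute $s=\sin\theta$ and $\theta=\alpha+\arcsin(t\cos\alpha)$. The latter
is an increasing bijection of $(-\pi/2,\pi/2)$ with
$(\sin\theta-t)/\cos\theta=\tan\alpha$, and $\mathrm d\theta/\mathrm d\alpha-1$
is odd. Therefore
\[
\int|s-t|^r\dd\mu(s)
=\int_{-\pi/2}^{\pi/2}\Big|\frac{\sin\theta-t}{\cos\theta}\Big|^r\dd\theta
=\int_{-\pi/2}^{\pi/2}|\tan\alpha|^r\dd\alpha .
\]
The distributional derivative $(U\mu)^{(2k)}$ is a multiple of $|\cdot|^r*\mu$,
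and the claim follows.

\emph{Step 2: Removing the polynomial.}
Let $\beta\in C_c^\infty(-\frac12,\frac12)$ be real and even, with
$\int\beta=1/\mu(\RR)$. Then $\phi:=-\mu*\beta'\in C_c^\infty(\RR)$ is odd,
$\int s\phi(s)\dd s=1$, and $U\phi$ is an odd polynomial near $0$. The operator
$D_\Lambda\phi:=\Lambda^{-2}\phi(\cdot/\Lambda)$ preserves these properties and
multiplies the coefficient of $t^j$ by $\Lambda^{p-1-j}$. Since $p$ is not even,
$p-1-j\neq0$ for odd $j$. Hence
\[
\phi\mapsto\frac{D_2\phi-2^{p-1-j}\phi}{1-2^{p-1-j}}
\]
also preserves these properties, removes the term $t^j$, and creates no new
terms. After finitely many such operations, $U\phi=0$ near $0$. Applying
$D_\Lambda$ with $\Lambda$ large, we may assume that $U\phi=0$ on $[-1,1]$,
$\operatorname{supp}\phi\subseteq(-L,L)$, and $|\phi|\leq1/(4L)$ for some
$L\geq8$.

\emph{Step 3: Quantiles.}
For $|m|\leq1$, the function $1/(2L)+m\phi$ is a strictly positive smooth
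probability density on $[-L,L]$ with mean $m$. Let $Q(m,\cdot)$ be the inverse
of its distribution function. Then $Q$ is smooth by the implicit function
theorem, and the identities hold with
$h(t):=\frac1{2L}\int_{-L}^L|s-t|^p\dd s\geq(L/2)^p$.
\end{proof}

The next result shows that, for these exponents, an order bounded Opial set
imposes no relation at all between two weak cluster points.

\begin{proposition}[prescribed weak cluster points]
\label{p:any}
Suppose that $p$ is not an even integer. Let $w_1,w_2\in L^p$ and
$A:=\{w_1\neq w_2\}$, and let $C\subseteq L^p$ be nonempty with $1_AC$ order
bounded. Then there is a sequence that is Opial with respect to $C$ and has
$\WW=\{w_1,w_2\}$.
\end{proposition}
\begin{proof}
Write $\{\cdot\}$ for the fractional part. For $H\in L^1([0,1];C[0,1])$ we have
Fej\'er's averaging formula
\[
\int_0^1H(\omega,\{k\omega\})\dd\omega\to\int_0^1\!\!\int_0^1H(\omega,u)\dd u\dd\omega
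\qquad(k\to\infty);
\]
it is clear for step functions of $\omega$ and extends by density. Choose
$g\in L^p$ that dominates $1$, $|w_1|$, $|w_2|$, and $|1_Ac|$ for all $c\in C$.
Set $y_k^i(\omega):=g(\omega)Q(w_i(\omega)/g(\omega),\{k\omega\})$ on $A$, and
$y_k^i:=w_1$ off $A$. The averaging formula and Lemma~\ref{l:Q} give
$y_k^i\weakly w_i$ and
\[
(\forall c\in C)\qquad
\|y_k^i-c\|^p\to\int_Ag^p\,h(c/g)+\int_{[0,1]\smallsetminus A}|w_1-c|^p .
\]
This limit does not depend on $i$, so we may interlace $(y_k^1)$ and $(y_k^2)$.
\end{proof}

\begin{corollary}[finite-dimensional convex sets]
\label{c:fd}
Suppose that $p>2$ is not an even integer. Then Opial's Lemma holds for a
nonempty finite-dimensional convex set $C\subseteq L^p$ if and only if
$1_{\{c_1\neq c_2\}}C$ is unbounded for all distinct $c_1,c_2\in C$.
\end{corollary}
\begin{proof}
A finite-dimensional convex subset of $L^p$ is order bounded if it is bounded,
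and its closure contains a nondegenerate ray otherwise. Apply
Proposition~\ref{p:any} and Theorem~\ref{t:ray}.
\end{proof}

For $p<2$, even a whole line in $C$ is not enough.

\begin{example}[a strip]
\label{ex:strip}
Let $1<p<2$. There is a nonconstant $f\in L^p$ such that Opial's Lemma fails for
$C:=\{a+tf\mid a\in\RR,\ 0\leq t\leq1\}$, even for Fej\'er monotone sequences.
\end{example}
\begin{proof}
Fix $\alpha\in(p,2)$, and take $Q,h$ from Lemma~\ref{l:Q} for the exponent
$\alpha$. For $m\in\{0,1\}$, there is a symmetric $\alpha$-stable random vector
$(f_m,z_m)$ with
\[
\EE\,\mathrm e^{i(\eta f_m+\xi z_m)}
=\exp\Big(-\int_0^1|\eta+\xi Q(m,u)|^\alpha\dd u\Big),
\]
and it has finite moments of order $p$ (see \cite[Chapters~1--3]{ST}). The law
of $f_m$ does not depend on $m$. Nor does that of $z_m-tf_m$ for $|t|\leq1$,
since its characteristic function is $\exp(-|\xi|^\alpha h(t))$. Comparing the
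two partial derivatives at $(\eta,0)$ gives
$\EE[(z_m-mf_m)\mathrm e^{i\eta f_m}]=0$ for all $\eta$. Hence
$\EE[z_m\mid f_m]=mf_m$, an instance of Kanter's linear regression formula for
stable vectors.

Choose random variables $f,x_0,x_1,\ldots$ on $[0,1]$ such that the $x_n$ are
conditionally independent given $f$, and $(f,x_n)$ has the law of $(f_m,z_m)$
with $m=n\bmod2$. Then $\|x_n-c\|$ is independent of $n$ for each $c\in C$. By
\eqref{e:mart} with $\mathcal F_n=\sigma(f,x_0,\ldots,x_{n-1})$, we have
$x_{2n}\weakly0$ and $x_{2n+1}\weakly f$.
\end{proof}

\section{Opial sequences and the Krasnoselskii--Mann iteration}
\label{s:KM}

A mapping $T\colon X\to X$ is \emph{quasi-nonexpansive} if
$\Fix T\neq\varnothing$ and $\|Tx-c\|\leq\|x-c\|$ for all $x\in X$ and
$c\in\Fix T$. The mapping $\operatorname{Id}-T$ is \emph{demiclosed at $0$} if
$y_k\weakly y$ and $y_k-Ty_k\to0$ imply $y\in\Fix T$. Fix $\lambda\in(0,1)$ and
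consider
\begin{equation}
\label{e:KM}
x_{n+1}=(1-\lambda)x_n+\lambda Tx_n.
\end{equation}
In Hilbert space, weak convergence under these two hypotheses goes back to
Dotson \cite{Dotson}. If $T$ is nonexpansive and has a fixed point, then
\eqref{e:KM} converges weakly in every $L^p$ \cite{Reich}. We now show that the
parity of $p$ matters as soon as the Lipschitz constant may exceed $1$.

\begin{theorem}[quasi-nonexpansive mappings]
\label{t:KM}
\leavevmode
\begin{enumerate}
\item If $X\in\PP_p$, $T$ is quasi-nonexpansive, and $\operatorname{Id}-T$ is
demiclosed at $0$, then every sequence \eqref{e:KM} converges weakly to a fixed
point of $T$.
\item If $p$ is not an even integer and $\varepsilon>0$, then there is a
$(1+\varepsilon)$-Lipschitz quasi-nonexpansive $T\colon L^p\to L^p$, with
$\operatorname{Id}-T$ demiclosed at $0$, and a sequence \eqref{e:KM} for which
$\WW=\Fix T$ is a nondegenerate segment.
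\end{enumerate}
\end{theorem}
\begin{proof}
(i): Since $X$ is strictly convex, $\Fix T$ is convex \cite{Dotson2}. The
sequence is Fej\'er monotone with respect to $\Fix T$. For $c\in\Fix T$, we have
$\|Tx_n-c\|\leq\|x_n-c\|$, while $\|x_n-c\|$ and
$\|(1-\lambda)(x_n-c)+\lambda(Tx_n-c)\|$ have the same limit. Uniform convexity
gives $x_n-Tx_n\to0$. Hence $\WW\subseteq\Fix T$, and Corollary~\ref{c:convex}
applies.

(ii): It suffices to construct $T$ on $X:=L^p\oplus_p\RR$. Indeed, $X$ is
isometric to the space of functions in $L^p$ that are constant on
$[\frac12,1]$. This subspace is the range of a linear projection $P$ of norm
one, and $T\circ P$ inherits all the stated properties.

Let $C:=\{(t,0)\mid t\in[-1,1]\}\subseteq X$. Define
$R(y,\tau):=(P_{[-1,1]}\EE y,0)$, where $P_J$ denotes the projection onto an
interval $J$. Then $R$ is a nonexpansive retraction onto $C$. Write
$F_c:=\|\cdot-c\|^p$ and $q:=\min\{p,2\}$, and fix an integer $N\geq3$ with
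$(N-1)q>N+p-1$.

\emph{Step 1: A curve.}
Let $G_0,G_1,\ldots$ be independent standard normal variables on $[0,1]$, with
distribution function $\Phi$. Take a smooth $\beta\colon[0,1]\to\RR$ equal to
$0$ near $0$ and to $\pi/2$ near $1$. For integers $k\geq0$ and $s\in[k,k+1]$,
set
\[
\gamma(s):=Q\Big(\sin s,\;
\Phi\big(G_k\cos\beta(s-k)+G_{k+1}\sin\beta(s-k)\big)\Big)\in L^p .
\]
The second argument of $Q$ is uniformly distributed and independent of
$G_0,\ldots,G_{k-1}$. By Lemma~\ref{l:Q} and \eqref{e:mart},
\begin{equation}
\label{e:gamma}
\|\gamma(s)-t\|^p=h(t)\quad(|t|\leq1),\qquad
\gamma(s)-\sin s\weakly0\quad(s\to\infty).
\end{equation}
Pointwise, $\gamma$ is smooth in $s$, and on $[k,k+1]$ its first two derivatives
are bounded by a fixed multiple of $(1+|G_k|+|G_{k+1}|)^2$. Hence
$\gamma\colon[0,\infty)\to L^p$ has a bounded Lipschitz derivative.

For $0<\tau\leq\frac12$, define
\[
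\Gamma(\tau):=(\gamma(-\ln\tau),\tau),\qquad
v(\tau):=\lambda^{-1}\big(\Gamma(\tau-\tau^N)-\Gamma(\tau)\big),\qquad v(0):=0.
\]
The curve $\Gamma$ is bounded and has distance at least $4$ from $C$. On
$[\tau/2,\tau]$, its derivative has norm $O(\tau^{-1})$ and Lipschitz constant
$O(\tau^{-2})$. Therefore
\begin{equation}
\label{e:v}
\|v(\tau)\|=O(\tau^{N-1}),\qquad\|v'(\tau)\|=O(\tau^{N-2}).
\end{equation}
For $c\in C$, convexity of $F_c$ and \eqref{e:gamma} yield
\begin{equation}
\label{e:descent}
F_c'(\Gamma(\tau))v(\tau)\leq\lambda^{-1}\big((\tau-\tau^N)^p-\tau^p\big)
\leq-\tau^{N+p-1}.
\end{equation}

\emph{Step 2: The mapping.}
We use parameters $\delta,\rho,\eta,\tau_0\in(0,\frac12]$, chosen sufficiently
small in this order. The letter $K$ denotes constants independent of them and of
$c\in C$. By \eqref{e:v}, for small $\tau_0$ the map
$V(y,\tau):=v(P_{[0,\tau_0]}\tau)$ is $\eta$-Lipschitz and bounded by $\eta$.
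Let $d_Z$ be the distance to $Z:=\Gamma((0,\tau_0])$, and set
\begin{gather*}
\chi:=\max\{0,1-d_Z/\rho\},\qquad\theta:=\delta\min\{1,d_Z\},\\
Sx:=x+\chi(x)V(x),\qquad Tx:=(1-\theta(x))Sx+\theta(x)Rx.
\end{gather*}
The map $S$ is $(1+\eta+\eta/\rho)$-Lipschitz, and
\[
Tx-Tx'=(1-\theta(x))(Sx-Sx')+\theta(x)(Rx-Rx')+(\theta(x)-\theta(x'))(Rx'-Sx').
\]
Label the points so that $d_Z(x')\leq d_Z(x)$. The last term vanishes unless
$d_Z(x')<1$, in which case $\|Rx'-Sx'\|\leq K$. So $T$ has Lipschitz constant at
most $1+\eta+\eta/\rho+K\delta\leq1+\varepsilon$.

\emph{Step 3: Distances to points of $C$.}
Let $c\in C$. If $d_Z(x)\geq\rho$, then $Sx=x$, and so
\begin{equation}
\label{e:far}
\|Tx-c\|\leq\|x-c\|,\qquad\|x-Tx\|\geq\delta\rho\|x-Rx\|.
\end{equation}
In particular, $C\subseteq\Fix T$. If $d_Z(x)<\rho$, take $\Gamma(\tau)\in Z$
with $b:=\|x-\Gamma(\tau)\|<\rho$, and put $u:=v(\tau)$. Then
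$\|V(x)-u\|\leq\eta b$. Using convexity of $F_c$, the H\"older continuity of
$F_c'$, \eqref{e:descent}, and \eqref{e:v}, we obtain
\begin{align*}
F_c(Sx)-F_c(x)
&\leq K\eta b+\chi(x)F_c'\big(x+\chi(x)u\big)u\\
&\leq K\eta b+\chi(x)\big(-\tau^{N+p-1}+K(b+\|u\|)^{q-1}\|u\|\big)\\
&\leq K(\eta+\rho^{q-1})b+\chi(x)\big(-\tau^{N+p-1}+K\tau^{(N-1)q}\big)
\;\leq\;\tfrac12\delta b .
\end{align*}
The last step holds for small $\rho,\eta,\tau_0$, by the choice of $N$. Take the
infimum over $\Gamma(\tau)$, so that $b$ becomes $d_Z(x)$. Since $\|x-c\|\geq3$
and $\|Rx-c\|\leq2$, we also have $F_c(Rx)\leq F_c(x)-1$. As
$\theta(x)=\delta d_Z(x)$, convexity gives
\begin{equation}
\label{e:near}
F_c(Tx)\leq F_c(x)-\tfrac12\delta\,d_Z(x).
\end{equation}

\emph{Step 4: Demiclosedness.}
Let $y_k\weakly y$ and $y_k-Ty_k\to0$. If $d_Z(y_k)\geq\rho$ infinitely often,
then $y\in C$ by \eqref{e:far}. Otherwise \eqref{e:near} gives $d_Z(y_k)\to0$,
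so $y_k-\Gamma(t_k)\to0$ for some $t_k\in(0,\tau_0]$. Since $T$ is Lipschitz,
$v(t_k)=T\Gamma(t_k)-\Gamma(t_k)\to0$. The second coordinate of $v(t_k)$ is
$-t_k^N/\lambda$. Hence $t_k\to0$, and $y\in C$ by \eqref{e:gamma}. It follows
that $\Fix T=C$ and that $\operatorname{Id}-T$ is demiclosed at $0$. By
\eqref{e:far} and \eqref{e:near}, $T$ is quasi-nonexpansive.

\emph{Step 5: The orbit.}
Starting from $x_0:=\Gamma(\tau_0)$, the iteration \eqref{e:KM} produces
$x_n=\Gamma(\tau_n)$, where $\tau_{n+1}=\tau_n-\tau_n^N\to0$. The numbers
$s_n:=-\ln\tau_n$ tend to $\infty$, and $s_{n+1}-s_n\to0$. So every point of
$[-1,1]$ is a cluster point of $(\sin s_n)$, and \eqref{e:gamma} gives $\WW=C$.
\end{proof}

\end{document}
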